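# Bayesian Optimal Control of Finite Markov Decision Problems: The Price of Efficient Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a polynomial-time controller can come to the Bayes-optimal policy of a finite Markov decision problem with independent Dirichlet priors. Posterior sampling and planning are both easy in this model. We show that it is nevertheless PSPACE-hard to tell whether the Bayes-optimal average loss is almost 0 or almost 1, even when the belief is the uniform prior updated on a single trajectory. We then determine the price of efficiency over long horizons $T$. With $S$ states, $A$ actions and value functions of span $H$, efficient algorithms are known to come within $\widetilde O(\sqrt{HSAT})$ of the Bayes-optimal total loss. We show that none of the four exponents can be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1 Introduction

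This paper concerns the computational cost of Bayesian optimal control. A system is drawn from a known prior, and a controller must keep its expected loss small while learning which system it faces. The standard example is a finite Markov decision problem (MDP) with an independent Dirichlet prior on each row of the transition matrix (Martin, 1967; Duff, 2002). The optimal policy solves a dynamic program over exponentially many tables of transition counts. How much must be lost by a controller that runs in polynomial time?

Much is known about upper bounds. Asmuth et al. (2009) and Kolter and Ng (2009) gave efficient algorithms that are near-optimal outside a polynomial number of steps. Abbasi-Yadkori and Szepesvári (2014) measured the total excess loss over the Bayes-optimal policy, and proposed to keep it at $\widetilde O(\sqrt T)$ by posterior sampling and planning. (The notation $\widetilde O$ suppresses logarithms.) Osband and Van Roy (2016) found a gap in that proof, and Ouyang et al. (2017) obtained $\widetilde O(HS\sqrt{AT})$ with a different resampling rule. Efficient optimistic algorithms now attain $\widetilde O(\sqrt{HSAT})$ for large $T$ (Boone and Zhang, 2024; Zamir et al., 2026).

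These regret bounds are proved against a controller that knows the true system. The matching lower bound of Jaksch et al. (2010) uses the same comparator. It says nothing about the distance to the Bayes-optimal policy, which must also pay for learning. That distance is zero for a controller with unlimited time, so any lower bound on it must be computational.

The known hardness results concern other models. Partially observed MDPs are hard to solve and to approximate (Papadimitriou and Tsitsiklis, 1987; Lusena et al., 2001). Finite mixtures of MDPs are hard to solve (Steimle et al., 2021), but their rows are correlated. Under independent priors, exact optimization is NP-hard for budgeted model selection (Madani et al., 2004) and PSPACE-hard for the Canadian traveler problem (Fried et al., 2013). The latter authors note that their gaps are too small to exclude approximation. Papadimitriou et al. (2021) proved a constant-factor gap for Bayesian online matching. As far as we know, no result excludes an efficient controller that is essentially Bayes-optimal for every Dirichlet prior.

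We start from the performance measure of Abbasi-Yadkori and Szepesvári (2014) and prove two lower bounds for it. Our main result (Theorem 2) is that it is PSPACE-hard to distinguish a Bayes-optimal total loss of at most $T^{1-c}$ from one of at least $T-T^{1-c}$, for a constant $c>0$ and losses in $\{0,1\}$. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, every efficient controller therefore has instances on which it pays in almost every step while the Bayes-optimal policy almost never pays. Our second result (Theorem 3) treats long horizons. It shows that $\sqrt{HSAT}$, the statistical price of not knowing the system, is also the computational price of not being able to calculate the Bayes-optimal policy.

The first proof uses the unknown transitions as a random oracle of polynomial size, as in the puzzles of Merkle (1978). The oracle supplies the challenges in the interactive proof for PSPACE (Shamir, 1992; Shen, 1992). This is the method of Fiat and Shamir (1986), and our analysis of it borrows from Ben-Sasson et al. (2016) and Canetti et al. (2019). The new difficulty is that the verifier is a fully observed MDP, which loses its memory whenever it consults the oracle and receives only noisy answers. The second proof combines label cover, decoded as in Lund and Yannakakis (1994), with the slow state used by Jaksch et al. (2010).

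## 2 Problem Setting

An *instance* consists of:

- a state space $\mathcal X$ of size $S$, an action space $\mathcal A$ of size $A$, and an initial state $x_1$;
- a known rational loss $\ell:\mathcal X\times\mathcal A\to[0,1]$ and a horizon $T$;
- nonnegative integers $\alpha(x,a,y)$ with $\sum_y\alpha(x,a,y)>0$.

We write $T$ and $\alpha$ in unary, which only strengthens our lower bounds. The transition matrix $\Theta_*$ is drawn once, before the interaction.

**Assumption A1 (Independent Dirichlet Rows).** The rows $\Theta_*(\cdot\mid x,a)$ are independent and Dirichlet with parameters $\alpha(x,a,\cdot)$. A zero parameter marks an impossible transition.

After a history with transition counts $c_t$, the next state has the law

$$
\mathbb P(x_{t+1}=y\mid x_1,a_1,\dots,x_t,a_t)=\frac{(\alpha+c_t)(x_t,a_t,y)}{\sum_{y'}(\alpha+c_t)(x_t,a_t,y')}. \tag{1}
$$

For a history-dependent policy $\pi$, let

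$$
L_T(\pi)=\mathbb E\sum_{t=1}^T\ell(x_t,a_t),\qquad L_T^*=\min_\pi L_T(\pi),\qquad R_T(\pi)=L_T(\pi)-L_T^* .
$$

The expectation includes the draw of $\Theta_*$, so $R_T$ is the regret against the Bayes-optimal policy. We define that policy for horizon $T$ because the long-run average does not determine a policy's behavior in any finite window.

A controller is *efficient* if it is a randomized algorithm that reads the instance and chooses its $T$ actions in time polynomial in the input length.

Our constructions first produce *idealized* instances, in which some rows are known exactly. Lemma 7 converts them to Dirichlet instances and changes the loss of each policy by at most 1.

## 3 The Audit Construction

We build an idealized instance from a quantified Boolean formula $\Phi$. Lemma 8 provides an interactive proof for $\Phi$ in the following form. There is a size parameter $n$, polynomial in $|\Phi|$, and a prime $p\in[n^{21},2n^{21}]$. The proof has $m$ rounds. A *prover round* contributes one bit to the transcript, and a *challenge round* contributes one element of $\mathbb F_p$. A transcript is accepted if its bits satisfy a CNF formula $F$ with $m'$ clauses, where $b:=mm'\le n$.

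Put $q=n^{30}$ and $N=nq$. Consider a layered graph with one vertex $o$ in layer 0 and with $N$ vertices, numbered from 0, in each of the layers $1,\dots,m$. All edges between consecutive layers are present, and we call them *keys*. Vertex $v$ of layer $i$ carries the symbol $v\bmod 2$ if $i$ is a prover round, and $v\bmod p$ otherwise.

A *route* is a path from $o$ to layer $m$ that advances one layer at a time. Its symbols spell a transcript. A *certificate* is a sequence of $m'$ routes with a common endpoint, such that the transcript of the $j$th route satisfies the $j$th clause of $F$. It is a word of $b$ keys.

A small automaton recognizes certificates. It guesses the endpoint on its first move. It then remembers that endpoint, the index of the current route, the current vertex, and whether the current clause is already satisfied. This gives a layered graph $B$ with arcs labeled by keys and a single node, *start*, at depth 0. Its paths of $b$ arcs from start spell exactly the certificates. It has at most $2nN^2$ nodes at depths $0,\dots,b-1$.

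The states of the MDP are these nodes, the keys, a *corridor* $w_1,\dots,w_{n^4}$, and a state called *jail*. Thus $S\le4n^{63}$. The initial state is start. Set

$$
W=n^6S^2,\qquad D=Wq/n^2,\qquad T=n^3qD .
$$

The dynamics are given in Figure 1.

| State | Loss | Action | Next state |
|---|---|---|---|
| node at depth $i$ | 0 | an outgoing arc | the arc's key with probability $1/(b-i)$ (an *audit*), otherwise the arc's head |
| key | 0 | *try* | unknown: Dirichlet with parameter $W-S+1$ on start and 1 on every other state |
| node or key | 0 | *quit* | $w_1$ |
| $w_i$, $i<n^4$ | 1 | *advance* | $w_{i+1}$ |
| $w_{n^4}$ | 1 | name start or a key | the state named |
| jail | 1 | *wait* | start with probability $1/D$, otherwise jail |

*Figure 1: The audit system. The loss depends only on the state. Every state-action pair not listed leads to jail, and one action, called surrender, does so in every state.*

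To avoid loss, a controller must recite certificates again and again. Each recital is audited at a uniformly random position. The audit erases the automaton's memory, but this is harmless because the next recital starts afresh. Over many recitals, every unreliable key in the certificate is exposed.

The controller must therefore find a certificate whose keys are all unusually reliable. Such keys are rare, and there is time to find only a few. It is unlikely to find two reliable routes with the same endpoint, so it is bound to one transcript. It is also unlikely to find a reliable key that leads to a challenge of its choice, so it cannot cheat in the proof.

## 4 Results for the Uniform Prior

The next proposition makes this reasoning precise. All proofs are in Appendix B.

**Proposition 1.** *In the audit system, $L_T^*=O(T/n^2)$ if $\Phi$ is true, and $L_T^*\ge T-O(T/n^2)$ if $\Phi$ is false. The implied constants are absolute.*

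The structure of the audit system need not be built into the prior. It can come entirely from observations.

**Assumption A2 (Uniform Prior After One Trajectory).** We have $\alpha=1+c_0$, where $c_0$ is the table of transition counts of a single trajectory that ends in $x_1$.

This is the belief of a controller that began with the uniform distribution on every row and then observed the trajectory. The true MDP is almost surely ergodic, so no mistake is irreversible.

**Theorem 2.** *Let $c=1/200$. For instances that satisfy A1 and A2 and have losses in $\{0,1\}$, it is PSPACE-complete to distinguish between*

$$
L_T^*\le T^{1-c}\qquad\text{and}\qquad L_T^*\ge T-T^{1-c}.
$$

Hence it is PSPACE-hard to approximate $L_T^*$ within any factor smaller than $T^c-1$. It is equally hard to approximate $L_T^*/T$ within any constant additive error below the trivial $1/2$.

The theorem is a worst-case statement over trajectories, and we have not optimized $c$. Optimal actions can be computed in polynomial space, so a lower bound on $R_T$ for all efficient controllers cannot be proved without separating P from PSPACE.

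## 5 Systems with Bounded Value Functions

In the audit system the horizon is too short to learn the whole MDP. We now consider horizons long enough for learning, under the usual bound on the value function.

**Assumption A3 (Bounded Span).** With probability at least $1-1/T$, the MDP $\Theta_*$ is weakly communicating and its optimal bias function $h$ satisfies $\max h-\min h\le H$.

Here $h$ and the optimal average loss $J(\Theta_*)$ solve

$$
J(\Theta_*)+h(x)=\min_a\Big\{\ell(x,a)+\sum_y\Theta_*(y\mid x,a)h(y)\Big\}.
$$

In such an MDP, this equation shows that no policy has expected loss below $TJ(\Theta_*)-H$. Given $H$, the polynomial-time algorithm of Zamir et al. (2026, Section 3) has loss at most $TJ(\Theta_*)+\widetilde O(\sqrt{HSAT}+HS^2A)$ with probability $1-1/T$. Under A3 it therefore achieves

$$
R_T=\widetilde O\big(\sqrt{HSAT}\big)\qquad\text{for }T\ge HS^3A. \tag{2}
$$

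This algorithm ignores the prior. One might expect to come much closer to the Bayes-optimal policy by using it. The next theorem rules this out.

**Theorem 3.** *There are absolute constants $A_0\in\mathbb N$ and $c'>0$ with the following property. Fix $\epsilon>0$ and rationals $\beta_S>0$ and $\beta_A,\beta_H\ge0$ with $\beta_S+\beta_A+\beta_H<1$. Let*

$$
S=\lceil T^{\beta_S}\rceil,\qquad A=A_0\lceil T^{\beta_A}\rceil,\qquad H=9\lceil T^{\beta_H}\rceil .
$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every efficient controller $\pi$ there are instances of these dimensions, with $T$ arbitrarily large, that satisfy A1 and A3 and have*

$$
R_T(\pi)\ \ge\ c'A^{-\epsilon}\sqrt{HSAT}.
$$

For $\beta_A=0$ the bound is $\Omega(\sqrt{HSAT})$, which matches (2) up to logarithms. For growing action sets, it matches (2) up to logarithms and the factor $A^\epsilon$.

## 6 Illustration

We apply Theorem 2 to three approaches to Bayesian control. Throughout, $c=1/200$.

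### 6.1 Posterior Sampling and Planning

Dirichlet posteriors can be sampled, and finite MDPs solved, in polynomial time to polynomially many bits of precision. The following corollary therefore covers every polynomial-time reduction to these two operations, including Lazy PSRL, as well as tree search with a polynomial budget.

**Corollary 4.** *Unless $\mathrm{BPP}=\mathrm{PSPACE}$, for every efficient controller $\pi$ there are instances satisfying A1 and A2, with $T$ arbitrarily large, on which $L_T^*\le T^{1-c}$ and $L_T(\pi)\ge T-2T^{1-c}$.*

### 6.2 Controllers Trained Offline

One may instead spend a long time training a compact controller for a given prior, as in meta-reinforcement learning. In the worst case, no good compact controller exists.

**Corollary 5.** *Fix a polynomial size bound. Unless $\mathrm{MA}=\mathrm{PSPACE}$, there are instances satisfying A1 and A2, with $T$ arbitrarily large, on which $L_T^*\le T^{1-c}$ but every policy computed by a randomized circuit within that bound has loss at least $T-2T^{1-c}$. The circuit may depend arbitrarily on the instance.*

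### 6.3 Discounted Problems

**Corollary 6.** *Fix $\epsilon\in(0,1/2)$. Given an instance satisfying A1 and A2 and a discount factor $\gamma$, with $1/(1-\gamma)$ in unary, it is PSPACE-hard to distinguish whether $\inf_\pi(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}\ell(x_t,a_t)$ is at most $\epsilon$ or at least $1-\epsilon$.*

Thus the exceptional steps in guarantees of near Bayes-optimality cannot be eliminated by an efficient algorithm unless $\mathrm{BPP}=\mathrm{PSPACE}$.

## A Some Useful Lemmas

**Lemma 7.** *In an idealized instance, replace each known row by an independent Dirichlet row whose parameters sum to at least $2T^3$ and whose mean is within total variation distance $1/(2T^2)$ of the known row. Then $L_T(\pi)$ changes by at most 1 for every $\pi$.*

*Proof.* During $T$ steps, the law (1) of a replaced row stays within $T/(2T^3)$ of its prior mean, and hence within $1/T^2$ of the known row. The other rows have the same predictive law in both instances. The two trajectories can therefore be coupled to agree with probability at least $1-1/T$. ∎

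**Lemma 8 (Normal form of the protocol of Shamir and Shen).** *From a quantified Boolean formula $\Phi$ one can compute in polynomial time the objects $n,p,m,F$ of Section 3, with $n\ge|\Phi|$ larger than any prescribed constant, so that the following hold.*

*(a) If $\Phi$ is true, there is a rule for choosing each prover bit from the preceding symbols such that the transcript satisfies $F$, whatever the challenges.*

*(b) If $\Phi$ is false, there is a set of "doomed" transcript prefixes. It contains the empty prefix and contains no complete transcript that satisfies $F$. A doomed prefix stays doomed after any prover bit, and after all but at most $n$ values of a challenge.*

*Proof.* In the protocol of Shen (1992) over $\mathbb F_p$, the verifier holds a claim about the value of a polynomial. The first claim is equivalent to $\Phi$. In each stage the prover sends a univariate polynomial of degree at most $d=\mathrm{poly}(|\Phi|)$. The verifier checks it against the claim, draws a challenge from $\mathbb F_p$, and takes the polynomial's value there as the next claim. The last claim is checked directly. An honest prover is always accepted when $\Phi$ is true.

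Call a prefix doomed if a check has failed in a completed stage or if the current claim is false. A polynomial that is consistent with a false claim differs from the correct polynomial. It therefore yields a true claim for at most $d$ challenges.

Split the prover's messages into bits. Let the prover finish by sending the values of all gates in a circuit for the verifier's decision. Let $F$ state that these values are consistent and that the output is 1. The numbers $m,m',d$ are polynomial in $|\Phi|$ and $\log p$. Taking $n$ to be a large enough polynomial in $|\Phi|$ gives $mm'\le n$ and $d\le n$. ∎

A *label cover* instance is a bipartite multigraph with edge set $E$ and no isolated vertices, an alphabet $\Sigma$, and a nonempty set $\Pi_e\subseteq\Sigma^2$ of allowed label pairs for each edge. Its *value* is the largest fraction of edges that receive an allowed pair under one labeling of the vertices. Weighted edges can be replaced by parallel edges with a negligible change in value.

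**Lemma 9.** *It is NP-hard to distinguish label cover instances of size $n$ and value 1 from those of value at most $\delta$, in each of the following cases.*

*(a) $\delta\in(0,1/2)$ is any constant and $|\Sigma|\le(1/\delta)^{O(1)}$ (Arora et al., 1998; Raz, 1998).*

*(b) $\delta=(\log n)^{-9}$ and $|\Sigma|\le n$ (Dinur and Steurer, 2014, Corollary 1.4).*

The last lemma describes one bandit with Beta priors. All constants in it are absolute.

**Lemma 10.** *Let $A$ be sufficiently large and $\lambda=\log A$. Let $D\ge3$ and $r\ge\lambda^2$ be integers. Let $\theta_1,\dots,\theta_A$ be independent $\mathrm{Beta}(r+1,(D-1)r+1)$ variables, and give arm $a$ a stream of conditionally independent $\mathrm{Bernoulli}(\theta_a)$ draws. Put $Z_a=\sqrt r(1-D\theta_a)$ and $Z^*=\max_aZ_a$, and call $Z^*-Z_a$ the gap of arm $a$.*

*(a) $\mathbb E\max_aZ_a^2=O(\lambda)$.*

*(b) For any positive integer $Q$, an arm with the fewest ones among its first $Q^2Dr$ draws has expected gap $O(\sqrt\lambda/Q)$.*

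*(c) There is $c_1>0$ such that, with probability at least $1/2$, the streams are "tough" in the following sense. Given any prefixes of the streams of total length at most $t_0=c_1ADr/\lambda$, every arm has posterior expected gap at least $c_1/\sqrt\lambda$.*

*Proof.* The density $f$ of $Z=Z_a$ is log-concave. Writing $\theta=(1-u/\sqrt r)/D$, we have

$$
(\log f)'(u)=-\frac{u}{D\theta(1-\theta)},\qquad\text{and}\qquad \frac14\le D\theta(1-\theta)\le\frac32\ \text{ if } |u|\le\frac{\sqrt r}2. \tag{3}
$$

In this range, $e^{-2u^2}\le f(u)/f(0)\le e^{-u^2/3}$. Concavity then gives $f(u)\le f(0)e^{-|u|\sqrt\lambda}$ for all $|u|\ge3\sqrt\lambda$. It follows that $f(0)=\Theta(1)$ and $\mathbb Ee^{|Z|}=O(1)$. Part (a) follows from

$$
\mathbb E\max_aZ_a^2\le9\lambda+A\int_{|u|>3\sqrt\lambda}u^2f(u)\,du=O(\lambda).
$$

For (b), let $\hat\theta_a$ be the empirical mean of $j=Q^2Dr$ draws. Given the parameters, the maximal form of Bernstein's inequality (Boucheron et al., 2013, Corollary 2.6) yields

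$$
\mathbb E\max_a|\hat\theta_a-\theta_a|\le\sqrt{\frac{2\log(2A)\max_a\theta_a}{j}}+\frac{\log(2A)}j .
$$

The chosen arm has gap at most $2D\sqrt r\max_a|\hat\theta_a-\theta_a|$. By (a), $\mathbb E\max_aD\theta_a=O(1)$. This proves (b).

For (c), choose $z>0$ with $f(z)/z=1/(9A)$. The bounds on $f$ give $\sqrt\lambda/2\le z\le3\sqrt\lambda$. For large $A$ we thus have $z\ge12$ and $2z\le\sqrt r/2$.

*Posterior means stay low.* By (3) and concavity, $f(u)\le f(z)e^{-2z(u-z)/3}$ for $u\ge z$. Hence $\mathbb E(Z-z)_+\le9f(z)/(4z^2)=1/(4Az)$. The posterior mean of $Z_a$ is a martingale in the length of the prefix. By Doob's inequality, it ever exceeds $z+1/z$ with probability at most $1/(4A)$. So with probability at least $3/4$, no posterior mean of any arm ever exceeds $z+1/z$.

*Most arms are quiet.* Let $s_j$ be the number of ones in an arm's first $j$ draws. Let $j_0=\eta Dr/z^2$ for a constant $\eta\in(0,1)$. Call the arm *quiet* if $|s_j-j/D|\le\sqrt r/z$ for all $j\le j_0$. Since $s_j-j/D=(s_j-j\theta_a)-jZ_a/(D\sqrt r)$, Doob's $L^2$ inequality gives

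$$
\mathbb E\max_{j\le j_0}(s_j-j/D)^2\le8j_0\,\mathbb E\theta_a+\frac{2j_0^2\,\mathbb EZ^2}{D^2r}=O(\eta r/z^2).
$$

Fix $\eta$ so that an arm is quiet with probability at least $15/16$. By Markov's inequality, with probability at least $3/4$ there are at least $3A/4$ quiet arms.

*A quiet arm may still be very good.* Let $I=[z+2/z,\,z+3/z]\subset[z,2z]$. By (3), $\mathbb P(Z\in I)\ge e^{-24}f(z)/z=\Omega(1/A)$. For a quiet arm and $j\le j_0$, let $\varphi(u)$ be the log-likelihood of $Z=u$ relative to $Z=0$, given $j$ draws. This function is concave. On $[0,2z]$ we have $|s_j-j\theta|\le3\sqrt r/z$, so

$$
|\varphi'(u)|=\frac{|s_j-j\theta|}{\sqrt r\,D\theta(1-\theta)}\le\frac{12}z .
$$

Hence $\varphi\ge-24$ on $I$, and the tangent at 0 gives $\varphi(u)\le|u|$ everywhere. The posterior probability of $I$ is therefore at least $e^{-24}\,\mathbb P(Z\in I)/\mathbb Ee^{|Z|}=\Omega(1/A)$.

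Suppose both events of probability $3/4$ occur, and take prefixes of total length at most $Aj_0/2$. At least $A/4$ arms are quiet and have prefixes of length at most $j_0$. Fix an arm $a$. The arms are independent under the posterior. So with posterior probability $\Omega(1)$, and independently of $Z_a$, some other arm has its value in $I$. The posterior expected gap of $a$ is therefore at least

$$
\Omega(1)\cdot\big((z+2/z)-(z+1/z)\big)=\Omega(1/\sqrt\lambda).
$$

Since $Aj_0/2=\Omega(ADr/\lambda)$, part (c) follows. ∎

## B Proofs

### Proof of Proposition 1

A try *fails* if it leads to jail. It *leaks* if it leads to a state other than start and jail. The failure probability $\theta_e$ of key $e$ has the law $\mathrm{Beta}(1,W-1)$, independently across keys.

Given $\Theta_*$, a step leaks with probability at most the sum of the leak probabilities of all keys. This sum has mean at most $S^2/W=n^{-6}$. Under any policy, therefore,

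$$
\mathbb E[\text{number of leaks in }2T\text{ steps}]\le2T/n^6. \tag{4}
$$

**Bounding the loss when $\Phi$ is true.** We describe a policy with two phases.

In the first phase the policy builds a route from $o$, one layer at a time. The candidates in the next layer are all vertices in a challenge round. In a prover round they are the vertices that carry the bit prescribed by Lemma 8(a). There are at least $N/3$ candidates.

The policy tests the keys from the current vertex to the candidates until one passes. To *test* a key, it reaches the key through the corridor and tries it, up to $Wq$ times. At the first failure it rejects the key and waits to leave jail. If there is no failure, the key passes.

A fresh key survives $j$ tries with probability

$$
\mathbb E(1-\theta_e)^j=\frac{W-1}{W-1+j}.
$$

So it passes with probability at least $1/(3q)$, and it is tried $O(W\log n)$ times in expectation. Each try takes at most $n^4+2$ steps, and a stay in jail takes $D$ steps in expectation. A test thus has expected duration $O(n^4W\log n+D)=O(D)$.

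Every test uses a fresh key, so the expected number of tests is at most $3qm$. The first phase has expected length $O(nqD)=O(T/n^2)$. It runs out of candidates with probability at most $m(1-1/(3q))^{N/3}\le ne^{-n/9}$, and in that case we charge the loss $T$.

Otherwise the transcript of the route satisfies $F$, and $m'$ copies of the route form a certificate. In the second phase the policy goes to start and recites this certificate repeatedly, trying each audited key. It waits when in jail, and after a leak it returns to start through the corridor.

Condition on which tries failed in the first phase. This determines the route, and each key on it has $\theta_e\sim\mathrm{Beta}(1,W-1+Wq)$. The audit positions are independent of $\Theta_*$. Hence each of the first $T$ tries of the second phase fails with probability at most $1/(Wq)$. These failures cost at most $TD/(Wq)=T/n^2$ in expectation. Each leak costs at most $n^4$, so by (4) the leaks cost $O(T/n^2)$. The total loss is $O(T/n^2)$.

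**Counting reliable keys when $\Phi$ is false.** It suffices to consider a deterministic policy. Extend it arbitrarily to $2T$ steps. All counts below refer to these $2T$ steps.

A key becomes *open* immediately after its $W$th try. It is *safe* if it is open and

$$
\theta_e\le\tau:=\frac{n^4}D=\frac{n^6}{Wq}.
$$

Let $\mathcal G_t$ be generated by the history up to $x_t$ and the values $\theta_e$ of the open keys. The likelihood factorizes over rows. So given $\mathcal G_t$, a key with $j<W$ tries and $s$ failures has $\theta_e\sim\mathrm{Beta}(1+s,W-1+j-s)$. Its next try fails with conditional probability at least $1/(2W)\ge\tau$. Consequently, a try of *any* key that is not safe fails with conditional probability at least $\tau$.

When a key opens, and before its value is revealed, its conditional law is $\mathrm{Beta}(1+s,2W-1-s)$ for some $s\le W$. This law stochastically dominates $\mathrm{Beta}(1,2W-1)$. Each opening therefore produces a safe key with conditional probability at most

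$$
\rho:=2W\tau=2n^{-24}. \tag{5}
$$

A step leaves jail with probability at most $1/D$, and entries exceed exits by at most one. The expected number of entries into jail is thus at most $2T/D+1\le3T/D$. Every failure is an entry, so the expected number of tries of unopened keys is at most $6WT/D$. Each opening uses $W$ such tries, so the expected number of openings is at most $6T/D=6n^3q$. We obtain

$$
\mathbb E[\text{safe keys}]\le12n^9,\qquad
\mathbb E[\text{tries of keys that are not safe}]\le\frac{3T}{D\tau}=\frac{3T}{n^4}. \tag{6}
$$

**The safe keys rarely contain a certificate.** Let $k=n^{11}$. By (6), the number of safe keys reaches $k$ with probability at most $12/n^2$.

Call a vertex *touched* if it is $o$ or an endpoint of a safe key. A *collision* occurs when a key becomes safe although both its endpoints were already touched. Until the first collision, the safe keys form a forest when directions are ignored. Each vertex that is reachable from $o$ by a directed path of safe keys then has a unique such path, and hence a fixed transcript prefix.

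An *escape* occurs when a key $(u,v)$ becomes safe, $u$ is already reachable with a doomed prefix, and the symbol of $v$ extends it to a prefix that is not doomed.

Stop at the first collision, the first escape, or the $k$th safe key. Before stopping, the set of touched vertices only grows and has at most $2k$ elements. Each key opens at most once, so at most $4k^2$ openings could cause a collision. There are at most $k$ reachable vertices. By Lemma 8(b), each has at most $n\lceil N/p\rceil\le2n^{11}$ keys whose opening could cause an escape.

Whether an opening is of either kind is known before its value is revealed. By (5), we stop at a collision or an escape with probability at most

$$
\rho\,(4k^2+2kn^{11})=12/n^2.
$$

Suppose we never stop. Then no key joins two existing components, so the component of $o$ grows one leaf at a time. The keys of any safe route therefore became safe in their order along the route. As there was no escape, induction shows that its transcript is doomed and violates $F$.

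On the other hand, routes with a common endpoint coincide in a forest. A certificate of safe keys would consist of copies of a single route that satisfies every clause of $F$, which is impossible. Hence

$$
\mathbb P(\text{the safe keys ever contain a certificate})\le24/n^2. \tag{7}
$$

**Counting the steps with zero loss.** Divide these steps into *runs*. A run consists of zero or more arc actions followed by a try, a quit, or a direct move to jail. It has at most $b+1\le2n$ steps. Call a run *costly* if it ends with a quit, a direct move to jail, or a try of a key that is not safe.

Every stay in the corridor begins with a leak, ends in jail, lasts $n^4$ steps, or is cut off at time $2T$. So the expected number of stays is $O(T/n^4)$. Each quit starts such a stay. Together with (6) and the bound on entries into jail, this shows that the expected number of costly runs is $O(T/n^4)$.

A run that does not begin at start follows a leak or a stay in the corridor. The expected number of these runs is also $O(T/n^4)$.

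Now consider a run that begins at start at a time $t\le T$ when the safe keys contain no certificate. The actions that the policy would take in the absence of an audit are determined by $\mathcal G_t$. Along this plan, depth $i$ is reached with probability $(b-i)/b$, and each arc is audited with probability $1/b$. There are two cases.

- The plan quits or moves to jail at some depth. That depth is reached with probability at least $1/b$.
- The plan spells a certificate. Some position holds a key that is not safe, and it is audited with probability $1/b$. Every action at that key makes the run costly.

In both cases the run ends before time $2T$ and is costly with conditional probability at least $1/n$. The expected number of such runs is therefore $O(T/n^3)$.

Using (7), the expected number of zero-loss steps among the first $T$ is at most

$$
2n\cdot O(T/n^3)+24T/n^2=O(T/n^2).
$$

All other steps have loss 1. ∎

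### Proof of Theorem 2

**Membership.** Evaluate the dynamic program over histories depth first, using (1). The depth is $T$. Let $\bar\alpha$ be the largest row sum of $\alpha$. Then $((\bar\alpha+T)!)^T$, multiplied by the denominators of the losses, is a common denominator of all values. It has polynomially many bits, so polynomial space suffices.

**Hardness.** We construct a trajectory whose posterior approximates the audit system. Let $M=2T^3$. Prescribe the following transitions.

- For each key $e$, prescribe $W-S$ copies of $(e,\text{try},\text{start})$.
- Each known row $\nu=\Theta_*(\cdot\mid x,a)$ has a common denominator $d\le D$. Except for the row (jail, surrender), prescribe $Md\,\nu(y)$ copies of $(x,a,y)$ for every $y$.

Let $U$ be the total number of prescribed transitions. The trajectory begins in jail. For each prescribed transition $(x,a,y)$ it makes the loop

$$
\text{jail}\xrightarrow{\ \text{surrender}\ }x\xrightarrow{\ a\ }y\xrightarrow{\ \text{surrender}\ }\text{jail}.
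$$

It then makes $M(U+1)$ transitions from jail to jail under surrender, and finally one from jail to start under surrender. This trajectory has polynomial length and positive probability under the uniform prior.

In the posterior, the try rows have exactly the parameters of Figure 1. Every other row has parameter sum at least $M$. The last step of each loop agrees with the idealized dynamics. Hence the mean of each of these rows, other than (jail, surrender), is within total variation distance $S/M$ of its idealized value. For (jail, surrender) the distance is at most

$$
\frac{S+U+1}{M(U+1)}\le\frac{S+1}M .
$$

Since $S+1\le T$, Lemma 7 applies.

By Proposition 1, for large $n$ we get $L_T^*\le T/n$ if $\Phi$ is true and $L_T^*\ge T-T/n$ otherwise. Finally, $T=n^{67}S^2\le n^{200}$, so $T/n\le T^{1-c}$. ∎

### Proof of Theorem 3

We reduce from a label cover instance of size $n\ge|E|,|\Sigma|$. Asymptotic notation refers to $n\to\infty$.

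**Parameters.** Let $T=n^\kappa$ for a large constant integer $\kappa$. This fixes $S$, $A$ and $H$. Let $c_1$ be as in Lemma 10, and let $C_1\ge1$ be an absolute constant to be chosen below. Put

$$
\lambda=\log A,\qquad D=H/3,\qquad Q=\lceil C_1\lambda\rceil,\qquad K=16Q^3\lambda/c_1,
$$

$$
k=\Big\lfloor\frac S{4|E||\Sigma|}\Big\rfloor,\qquad r=\Big\lfloor\frac T{Q^3k|E|AD}\Big\rfloor .
$$

We require

$$
k\ge n^4,\qquad A\ge|\Sigma|^2,\qquad \delta\le\frac1{16K^2}=\Theta(\lambda^{-8}). \tag{8}
$$

The first condition holds for large $\kappa$. If $\beta_A=0$, we use Lemma 9(a). The alphabet size is then polynomial in $\log A_0$, so a large absolute constant $A_0$ gives the other two conditions. If $\beta_A>0$, we use Lemma 9(b) and increase $\kappa$ until $A\ge n^2$ and $A^{2\epsilon}\ge n$. Since $\lambda=O(\log n)$, condition (8) holds for large $n$.

The exponents sum to less than 1, so $r\ge T^{\Omega(1)}$. In particular $r\ge\lambda^2$, and Lemma 10 applies.

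**The system.** There is a *root*, which is the initial state, a *jail*, and one state for each edge. For every vertex $v$ and label $\sigma$ there is a *pool* $(v,\sigma)$ of $k\deg(v)$ states, called *bandits*. The bandits number $2k|E||\Sigma|\le S/2$. We add unreachable states that lead to the root until there are $S$ states. The loss is 1 in jail and 0 elsewhere. The transitions are as follows.

- From the root, every action leads to a uniformly random edge.
- At an edge $e=(u,v)$, the actions list the pairs $(\sigma,\sigma')\in\Pi_e$, with repetitions. A fair coin selects the pool $(u,\sigma)$ or $(v,\sigma')$, and the next state is a uniformly random bandit of that pool.
- At a bandit $x$, action $a$ leads to jail with probability $\theta_{x,a}$ and otherwise to the root. We call this step a *pull*. The $\theta_{x,a}$ are independent $\mathrm{Beta}(r+1,(D-1)r+1)$ variables.
- From jail, every action leads to the root with probability $1/D$ and otherwise stays in jail.

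To obtain a Dirichlet instance, give each known row $\nu$ with common denominator $d$ the parameters $2T^3d\,\nu$. By Lemma 7 we may analyze the losses in the idealized system.

In the Dirichlet instance, Chebyshev's inequality shows that all exit probabilities from jail are at least $1/(2D)$, except with probability at most $2A/T^3\le1/T$. On this event, every policy reaches the root from every state in expected time at most $2+2D\le H$. The MDP is then weakly communicating. The difference $h(x)-h(\text{root})$ is the expected sum of $\ell-J(\Theta_*)$ along the way to the root under an optimal policy. It lies in $[-J(\Theta_*)H,\,(1-J(\Theta_*))H]$, so A3 holds.

**Expressing the loss by gaps.** Define $Z_{x,a}$ and $Z_x^*$ as in Lemma 10. Let

$$
\bar Z=\mathbb EZ_x^*,\qquad \mu=\mathbb E\min_a\theta_{x,a},\qquad J=\frac{D\mu}{3+D\mu}.
$$

Since $D\mu\le2$, we have $J\le2/5$. Let $\psi$ equal $0$ at the root, $J$ at edges, $2J$ at bandits and $D(1-J)$ in jail. Direct substitution shows that

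$$
\ell(x,a)+\sum_y\Theta_*(y\mid x,a)\psi(y)-\psi(x)-J
$$

vanishes at the root, at edges and in jail. At a bandit it equals $D(1-J)(\theta_{x,a}-\mu)$, which is $(1-J)(\bar Z-Z_{x,a})/\sqrt r$. Summing over time gives

$$
L_T(\pi)=TJ+\frac{1-J}{\sqrt r}\Big(G(\pi)+\mathbb E\sum_{\text{pulls}}(\bar Z-Z^*_{x_t})\Big)-\mathbb E\psi(x_{T+1}),
$$

where $G(\pi)=\mathbb E\sum_{\text{pulls}}(Z^*_{x_t}-Z_{x_t,a_t})$ is the expected total gap.

The controller cannot choose a bandit within a pool. The second term in the parentheses is therefore at most, in absolute value, $T$ times the expected largest deviation of a pool average of $Z_x^*$ from $\bar Z$. There are at most $2n^2$ pools. By Lemma 10(a), each average has variance $O(\lambda/k)$. The term is thus $O(T\sqrt{n^2\lambda/k})=o(T/\sqrt\lambda)$.

Put $\Delta=T/\sqrt{r\lambda}$. We have $0\le\psi\le D$ and $\Delta/D\ge k$. Uniformly in $\pi$, therefore,

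$$
L_T(\pi)=TJ+(1-J)\frac{G(\pi)}{\sqrt r}+o(\Delta). \tag{9}
$$

**Bounding $G$ when the value is 1.** At the edges, follow a satisfying labeling. Only $2k|E|$ bandits are then visited. At each of them, first pull every arm $Q^2Dr$ times in a fixed order, and afterwards use an arm that led to jail least often.

Gaps are nonnegative, so we may bound $G$ by letting this policy run for $T$ pulls. The sequence of bandits visited is independent of their parameters and draws. There are at most $2k|E|AQ^2Dr\le2T/Q$ exploratory pulls. Each has expected gap $O(\sqrt\lambda)$ by Lemma 10(a). Every other pull has expected gap $O(\sqrt\lambda/Q)$ by Lemma 10(b). Thus $G=O(T\sqrt\lambda/Q)$, with an absolute constant. Choose $C_1$ so that $G\le c_1T/(1000\sqrt\lambda)$. Then (9) gives

$$
L_T^*\le TJ+\Big(\frac{c_1}{1000}+o(1)\Big)\Delta. \tag{10}
$$

**Bounding $G$ when the value is at most $\delta$.** Fix a policy, and generate the outcomes of pulls from streams as in Lemma 10. Let $\mathcal E$ be the event that at least a quarter of the bandits in every pool have tough streams. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2n^2e^{-k/8}=o(1)$.

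Given the history, the posterior of a bandit is the one determined by the observed prefixes of its streams. Call a bandit *uncertain* if all its arms have posterior expected gap at least $c_1/\sqrt\lambda$. Call a pool $(v,\sigma)$ *heavy* if it has received more than $k\deg(v)t_0/8$ pulls.

Let $\mathcal E_t$ be the event that, at time $t$, at least an eighth of the bandits are uncertain in every pool that is not heavy. This event is determined by the history. In a pool that is not heavy, at most an eighth of the bandits have received more than $t_0$ pulls. Hence $\mathcal E\subseteq\mathcal E_t$.

Let $\Lambda_v$ be the set of labels whose pools at $v$ are heavy at time $t$. There are at most $T\le2Q^3k|E|ADr$ pulls, so

$$
\sum_{(u,v)\in E}\big(|\Lambda_u|+|\Lambda_v|\big)=\sum_v\deg(v)|\Lambda_v|\le\frac{8T}{kt_0}\le K|E| .
$$

At least three quarters of the edges therefore have $|\Lambda_u|+|\Lambda_v|\le4K$. Call these edges *small*. Call an edge $e=(u,v)$ *covered* if $\Pi_e$ meets $\Lambda_u\times\Lambda_v$.

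Label each vertex by a uniformly random element of its list, or arbitrarily if the list is empty. A small covered edge is satisfied with probability at least $1/(4K^2)$. By (8), such edges make up a fraction at most $4K^2\delta\le1/4$ of $E$. So at least half of the edges are uncovered.

At an uncovered edge, every action selects a pool that is not heavy with probability at least $1/2$. If the system is at the root at time $t\le T-2$ and $\mathcal E_t$ holds, the next pull is therefore at an uncertain bandit with conditional probability at least $\frac12\cdot\frac12\cdot\frac18$. Consequently,

$$
G(\pi)\ge\frac{c_1}{32\sqrt\lambda}\Big(\mathbb E\,\#\{t\le T-2:x_t=\text{root}\}-T\,\mathbb P(\mathcal E^c)\Big).
$$

Each visit to the root accounts for at most three steps outside jail. If $L_T(\pi)\le T/2$, the expected count above is at least $T/6-1$, and so $G(\pi)\ge c_1T/(200\sqrt\lambda)$ for large $n$. If instead $L_T(\pi)>T/2$, then $L_T(\pi)-TJ\ge T/10$, whereas $\Delta=o(T)$. In both cases, using (9) and $1-J\ge3/5$, we obtain

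$$
L_T(\pi)\ge TJ+\Big(\frac{3c_1}{1000}-o(1)\Big)\Delta. \tag{11}
$$

**Deciding label cover.** Suppose an efficient controller has $R_T\le c_1\Delta/1000$ on all large instances of this form. By (10) and (11), its loss falls on opposite sides of $TJ+c_1\Delta/400$ in the two cases, with a margin that tends to infinity.

The number $\mu=\int_0^1\mathbb P(\theta_{x,a}>u)^A\,du$ is the integral of an explicit polynomial of polynomial degree. So the threshold can be computed to the required accuracy in polynomial time. Using (1), we can simulate the controller $O(T^2)$ times and estimate its loss within 1 with probability $0.9$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

It remains to bound $\Delta$. Since $Q^3\ge\lambda$ and $k|E|\ge S/(8|\Sigma|)$,

$$
\Delta\ge\sqrt{Tk|E|AD}\ge\sqrt{\frac{HSAT}{24|\Sigma|}} .
$$

The alphabet size is an absolute constant when $\beta_A=0$, and it is at most $A^{2\epsilon}$ otherwise. ∎

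### Proofs of Corollaries 4–6

Consider the instances built for Theorem 2. Their horizons tend to infinity with $|\Phi|$. If $\Phi$ is false, every policy has loss at least $T-T^{1-c}$.

Suppose the conclusion of Corollary 4 fails for some efficient controller. Its loss is then below $T-2T^{1-c}$ for all sufficiently large true formulas. Estimating the loss by simulation decides $\Phi$, so $\mathrm{PSPACE}\subseteq\mathrm{BPP}$.

Suppose the conclusion of Corollary 5 fails. Then every sufficiently large true formula has a polynomial-size circuit with loss below $T-2T^{1-c}$. A prover can send this circuit, and a randomized verifier can estimate its loss by simulation. No circuit achieves this loss for a false formula, so $\mathrm{PSPACE}\subseteq\mathrm{MA}$.

For Corollary 6, take $1/(1-\gamma)=\lceil T^{1-c/2}\rceil$. Every sequence $(u_t)$ in $[0,1]$ satisfies

$$
(1-\gamma)\sum_{t\ge1}\gamma^{t-1}u_t\le T^{-1+c/2}\sum_{t\le T}u_t+\gamma^T,
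$$

and $\gamma^T=o(1)$. If $\Phi$ is true, apply this to $u_t=\ell(x_t,a_t)$ under a policy that is optimal for horizon $T$. If $\Phi$ is false, apply it to $u_t=1-\ell(x_t,a_t)$ under an arbitrary policy. The optimal normalized discounted loss is $o(1)$ in the first case and $1-o(1)$ in the second. ∎
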